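# Test-Time Sequential Steering from Approximately Correct Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering a diffusion model toward a reward-tilted distribution relies on intermediate rewards. Existing guarantees depend on their numerical values, which can misstate the true value of a state by a factor exponential in the reward range $B$. We show that their order is enough. Assume that the intermediate rewards rank the states of each step correctly up to a factor $\kappa$ in value, and that under the target a trajectory rarely contains a step that raises the value by more than a constant factor. We give a one-pass sampler that only compares intermediate states and reaches constant total variation accuracy with $O(\kappa B^2\log^2H)$ particles over $H$ steps, in any dimension. This is optimal among one-pass samplers up to the factor $\log^2H$: when $H\ge B\gtrsim\log\kappa$ and $\kappa\ge6$, producing $m$ nearly independent target samples takes $\Omega(m\kappa B^2)$ evaluations per step in the worst case. If the two assumptions hold for all upper reward quantiles, comparisons alone simulate best-of-$N$ with $O(\kappa\log^2N\log^2H)$ particles. In contrast, one-pass samplers that use local moves and replica exchange but never clone a trajectory can need $e^{\Omega(B)}$ replicas, even when $\kappa=1$.

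## 1 Introduction

A pretrained diffusion model with law $p$ is often asked to generate from the *reward-tilted* distribution

$$\tilde p(\boldsymbol x)\propto p(\boldsymbol x)\exp(\beta R(\boldsymbol x)).\tag{1}$$

Write $B=\beta(R_{\max}-R_{\min})$. Selecting among complete samples can take about $e^B$ of them. Sequential methods try to do better by scoring partial trajectories with an intermediate reward, usually the reward of the Tweedie estimate of the clean sample.

Feynman–Kac (FK) Steering [2] resamples a population according to these rewards, and tends to collapse onto a few ancestors. Keller et al. [1] address the collapse with RpCN, which replaces resampling by preconditioned Crank–Nicolson (pCN) moves and exchanges along a temperature ladder. Their error bound is small when the intermediate potentials are numerically close to the true ones. It does not say what a ladder gains or what is lost by giving up resampling.

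Numerical accuracy is also central to the other guarantees we know. Backtracking tolerates potentials that are correct up to constant factors [3, 7, 8]. Over $H$ steps, Sequential Monte Carlo (SMC) succeeds with $O(H)$ particles if the Bellman error is $O(1/H)$ [5]. It succeeds with $\tilde O(H)$ particles under constant-factor errors, and with $O(H^2)$ under bounded $\chi^2$ error [4]. Linear growth in $H$ does occur for multinomial resampling [6]. Stein Guidance [6] avoids it for smooth potentials, with constants that depend on the dimension and on upper and lower bounds for the potentials.

Tweedie potentials are biased even in simple models [20]. For event rewards of the kind used in [1], they can be wrong by a factor $e^B/2$ while the Tweedie estimate still orders the states perfectly (Section 5.1). Other judges, such as preference models, may supply only comparisons. We therefore ask:

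*If intermediate rewards tell us only which states are more promising, can we still draw faithful and diverse samples from (1), and at what cost?*

### 1.1 Our Contribution

We propose *Rank-Ladder Steering* (RLS). Like RpCN, it covers all degrees of selectivity at once and never loses an initial lineage. Like FK Steering, it clones. Its ladder is built from ranks, and its particles compete only with relatives, on a dyadic schedule.

The first three results below assume that single steps rarely raise the value by more than a constant factor. They are stated here for constant accuracy. Let $D=D_{\rm KL}(\tilde p\,\|\,p)\le B$.

- **Rankings suffice.** If the rankings are correct up to a factor $\kappa$, RLS needs $O(\kappa(1+D)(1+B)\log^2H)$ particles (Theorem 4.3).
- **No calibration is needed for average-case errors.** Up to a factor $O((1+D)(1+B)\log^2H)$, RLS attains the SMC bound of [4] for the best monotone recalibration of the intermediate rewards, without knowing that recalibration (Theorem 4.4).
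- **Best-of-$N$ has polylogarithmic cost.** If the ranking and step assumptions hold for all upper reward quantiles, $O(\kappa\log^2N\log^2H)$ particles simulate best-of-$N$ using comparisons only (Theorem 4.5).
- **The cost is nearly optimal.** For $\kappa\ge6$ and $H\ge B\ge10\log\kappa$, a one-pass sampler needs $\Omega(m\kappa B^2)$ evaluations per step in the worst case to return $m$ nearly independent samples (Theorem 4.7).
- **Cloning is necessary.** A class of one-pass samplers containing RpCN needs $e^{\Omega(B)}$ replicas on some instances with $\kappa=1$ (Theorem 4.8).

Both lower bounds use Gaussian reverse transitions and general intermediate rewards, not necessarily Tweedie ones.

## 2 Background

### 2.1 Diffusion Models

A diffusion sampler draws $\boldsymbol x_T$ from a Gaussian and then applies transitions $\mathcal N(\boldsymbol\mu(\boldsymbol x_{t+1},t+1),\tau_{t+1}^2\boldsymbol I)$. We count steps upward. Put $H=T+1$ and $z_j=\boldsymbol x_{H-j}$ for $1\le j\le H$, and let $z_0$ be a fixed dummy state. Throughout, $p$ is the law of the pretrained sampler itself. Our upper bounds hold for any Markov chain on standard Borel spaces.

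We allow any terminal weight $\psi\ge0$ such that

$$Z=\mathbb E_p[\psi(z_H)]>0,\qquad \psi\le e^BZ.$$

This includes $\psi=e^{\beta R}$. The target is $\tilde p(dz_{0:H})=\psi(z_H)\,p(dz_{0:H})/Z$. The *value* of a state is

$$h_j(z)=\mathbb E_p[\psi(z_H)\mid z_j=z].$$

Then $M_j=h_j(z_j)/Z$ is a $p$-martingale with $M_0=1$ and $0\le M_j\le e^B$, and $D=\mathbb E_p[M_H\log M_H]$. The sampler does not know $h_j$. It has real-valued intermediate rewards $r_j(z_j)$ for $1\le j<H$.

### 2.2 FK Steering and RpCN

Both methods turn $r_j$ into a potential, such as $\bar h_j=e^{\beta r_j}$. FK Steering resamples its whole population using ratios of potentials. RpCN keeps one trajectory per temperature. It adjusts each trajectory's latest Gaussian residual by Metropolis-corrected pCN proposals and lets trajectories exchange temperatures. It never copies or discards a trajectory.

### 2.3 Weighted Ensembles and Pivotal Rounding

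A weighted ensemble [9] splits and merges particles while conserving their total weight, so that it represents $p$ without bias. Its variance separates into contributions from moves and from selection [10], a decomposition we also use. See [11] for an application to language models.

We merge by *pivotal rounding* [12, 13], with unequal caps. Suppose we have numbers $\rho_i\in[0,c_i]$. While two of them satisfy $0<\rho_i<c_i$ and $0<\rho_k<c_k$, put

$$u=\min(c_i-\rho_i,\rho_k),\qquad v=\min(\rho_i,c_k-\rho_k).$$

Replace $(\rho_i,\rho_k)$ by $(\rho_i+\xi,\rho_k-\xi)$, where $\xi=u$ with probability $v/(u+v)$ and $\xi=-v$ otherwise. Each exchange has mean zero, preserves the sum, and sends one of the two numbers to $0$ or to its cap. At the end, at most one number lies strictly between the two.

## 3 RLS: Our Proposed Algorithm

### 3.1 The Rank Ladder

Consider particles with weights $w_i$ summing to one, sorted by decreasing $r_j$. Define

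$$W_i=w_1+\dots+w_i,\qquad c_i=\frac{W_i+e^{-B}}{n}.\tag{2}$$

RLS caps the weight of particle $i$ at $c_i$. If the ranking is correct, then $W_ih_j(z^{(i)})\le\sum_kw_kh_j(z^{(k)})$. A capped particle therefore carries only an $O(1/n)$ share of the value, whatever the scale of $h_j$.

Each factor of $e$ in tail mass receives about $n$ particles, so (2) is a ladder with about $B$ rungs. Similar allocations appear in flat-histogram splitting [14], nested sampling [15] and relative-error quantile summaries [17]. Adaptive multilevel splitting [16] also uses only an ordering, but it compares states at different times. RLS compares states only within a step.

### 3.2 Dyadic Families

Enforcing the caps across the whole population could add variance of order $1/n$ at every step. We instead restrict which particles may exchange weight. Let $j^-$ be $j$ minus the largest power of two dividing $j$. A *family at step $j$* consists of the particles that descend from one particle of step $j^-$. Weight is exchanged only within families.

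Close relatives thus compete often, and distant relatives rarely. The variance of an exchange can be charged to the change in value since the common ancestor. Each step is charged at most

$$L=\lfloor\log_2H\rfloor+1$$

times, and the changes add up to $O(1+D)$. The map $j\mapsto j^-$ is the one used in the multiscale walk of [18]. Limiting interaction in SMC is studied in [19].

### 3.3 RLS Algorithm

> **Algorithm 1** RLS
>
> **Require:** integer $n$, bound $B$, budget $K=4n(1+B)L$.
>
> Let $\mathcal P_0$ consist of $n$ copies of $z_0$, each of weight $1/n$. For $j=1,\dots,H$:
>
> 1. **Move.** Extend each particle of $\mathcal P_{j-1}$ independently by $p(\cdot\mid z_{j-1})$, keeping its weight. Call the result $\mathcal Q_j$.
> 2. **Output.** If $j=H$, return particle $i$ with probability proportional to $w_i\psi(z_H^{(i)})$.
> 3. **Rank.** Sort $\mathcal Q_j$ by decreasing $r_j$, breaking ties by index, and compute the caps (2).
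> 4. **Split.** Replace particle $i$ by $\lfloor w_i/c_i\rfloor$ copies of weight $c_i$ and one copy carrying the remainder $\rho_i<c_i$.
> 5. **Merge.** Apply pivotal rounding to the remainders, independently in each family. Delete particles of weight zero. Call the result $\mathcal P_j$.
>
> If some $|\mathcal P_j|$ exceeds $K$, or all final products in line 2 vanish, return an arbitrary sample.

Each step uses at most $K$ model evaluations and $O(K\log K)$ comparisons. Given $n$ and $B$, the terminal weight enters only in line 2, so one run can be reused for different tilt strengths.

## 4 Theoretical Analysis

All proofs are in Appendix A. We use two assumptions.

**Assumption 4.1 (Ranking).** There is $\kappa\ge1$ such that, for $1\le j<H$ and all states $z,z'$ of step $j$,

$$r_j(z)\le r_j(z')\quad\Longrightarrow\quad h_j(z)\le\kappa\,\big(h_j(z')+Z\big).$$

This holds with $\kappa=1$ if $h_j$ is a nondecreasing function of $r_j$. That function may be unknown and different at every step. The assumption also holds if $r_j$ is a potential for which $h_j/r_j$ varies by at most a factor $\kappa$.

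**Assumption 4.2 (Steps).** There are $\Lambda\ge1$ and $\zeta\ge0$ such that

$$\tilde p\big(h_j(z_j)>\Lambda h_{j-1}(z_{j-1})\text{ for some }j\big)\le\zeta.$$

This is a high-probability form of the action-level coverage used in [4]. Some such condition is needed, since a single step could otherwise contain the whole difficulty.

### 4.1 Upper Bounds

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold, and let $\varepsilon\in(0,1)$. If*

$$n\ge320\,\kappa(1+D)(\Lambda+L)/\varepsilon^2,$$

*then the output of RLS is within $\varepsilon+2\zeta$ of $\tilde p$ in total variation. Hence it suffices to use*

$$K=O\big(\kappa(1+D)(1+B)(\Lambda+L)L/\varepsilon^2\big)$$

*particles.*

The same algorithm tolerates rankings that are good only on average. Let $p_j$ and $\tilde p_j$ denote the laws of $z_j$.

**Theorem 4.4.** *Suppose Assumption 4.2 holds. Suppose that for each $1\le j<H$ there is a nondecreasing $\varphi_j\ge0$ such that $\hat p_j=\varphi_j(r_j)\,p_j$ is a probability measure with $\chi^2(\tilde p_j\|\hat p_j)\le\chi$. If $\varepsilon\in(0,1)$ and*

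$$n\ge5000\,H^2(1+\chi)(1+D)(\Lambda+L)/\varepsilon^4,$$

*then the output of RLS is within $\varepsilon+\zeta$ of $\tilde p$ in total variation.*

For comparison, when $\zeta=0$, SMC that is *given* the functions $\varphi_j$ is guaranteed accuracy $\varepsilon$ with $H^2\Lambda(1+\chi)/\varepsilon^2$ particles [4, Theorem 1.1].

The terminal reward can also be replaced by comparisons. Suppose $R(z_H)$ has a continuous law, and let $U(z)=p(R(z_H)\ge R(z))$.

**Theorem 4.5.** *Let $N\ge2$ and $\varepsilon\in(0,1)$. Suppose that, for every $u\in[\varepsilon/N,1]$, the terminal weight $\mathbf 1\{U\le u\}$ satisfies Assumptions 4.1 and 4.2 with constants $\kappa,\Lambda,\zeta$. Run RLS with*

$$B=\log(N/\varepsilon),\qquad n\ge320\,\kappa(1+B)(\Lambda+L)/\varepsilon^2.$$

*In place of line 2, sort $\mathcal Q_H$ by decreasing $R$ and return particle $i$ with probability $(1-W_{i-1})^N-(1-W_i)^N$. The output is within $2\varepsilon+2\zeta$, in total variation, of the best of $N$ independent samples from $p$.*

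The ranking hypothesis here holds with $\kappa=1$ whenever $r_j(z)\le r_j(z')$ implies that the final reward from $z'$ stochastically dominates that from $z$.

**Remark 4.6.** Suppose a positive potential $\bar h_j$ is available and $h_j/\bar h_j$ varies by at most a factor $\kappa$ at each step. With the caps $c_i=\sum_kw_k\bar h_j(z^{(k)})/(n\bar h_j(z^{(i)}))$, Theorem 4.3 holds with $K=4nL$. The next theorem shows that, up to $\log^2H$, the extra factor $B$ is unavoidable when only the ranking is reliable.

### 4.2 Lower Bounds

A *Gaussian instance* is a chain on $\mathbb R$ with transitions $\mathcal N(\mu_j(z),1)$, together with intermediate rewards and a weight $\psi=e^{\beta R}$. Its *range* is $\beta(R_{\max}-R_{\min})$.

A *one-pass sampler of width $K$* visits $j=0,\dots,H-1$ in order. At step $j$ it adaptively queries at most $K$ arbitrary states. Each query returns the numerical value of $r_j$ and the full transition law from that state. The sampler is then shown the whole function $\psi$, and it returns $m$ terminal states.

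Its output is *$\varepsilon$-faithful* if it can be coupled with $m$ independent target samples so that the expected number of disagreements is at most $\varepsilon m$. This asks for both accuracy and diversity. By Theorem 4.3, $m$ independent runs of RLS are $(\varepsilon+2\zeta)$-faithful.

**Theorem 4.7.** *Let $m\ge1$, $\kappa\ge6$, $H\ge B\ge10\log\kappa$ and $\zeta>0$. Suppose a one-pass sampler of width $K$ is $\frac1{100}$-faithful on every $H$-step Gaussian instance of range at most $B$ that satisfies Assumptions 4.1 and 4.2 with constants $\kappa$, $\Lambda=5$ and $\zeta$. Then*

$$K\ge10^{-6}\,m\kappa B^2.$$

For $\zeta\le10^{-3}$, the optimal width on this class is therefore between $\Omega(m\kappa B^2)$ and $O(m\kappa B^2\log^2H)$.

A sampler is *lineage-preserving* if it works as follows. It keeps $K$ trajectories. At step $j$ it knows all transition laws and the functions $r_1,\dots,r_j$, and it learns $\psi$ only at step $H$. It extends each trajectory by choosing among at most $\Gamma$ candidates. The candidates may be dependent, but each has law $p(\cdot\mid z_{j-1})$ given the past. The number $\Gamma$ is arbitrary but does not depend on the instance. Finally, the sampler returns one endpoint.

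RpCN is of this type whenever its intermediate potentials are functions of $r_j$. This holds for any fixed ladder, step sizes and number of pCN updates. Take as candidates the residuals produced by all possible sequences of temperature assignments and accept/reject decisions. Each has the right Gaussian law, because pCN proposals preserve that law.

**Theorem 4.8.** *Let $B\ge2$, $q=\lfloor B/2\rfloor$ and $\zeta>0$. For every lineage-preserving sampler with $K$ trajectories, there is a Gaussian instance with $H=2q$ and range at most $B$, satisfying Assumptions 4.1 and 4.2 with $\kappa=1$, $\Lambda=3$ and $\zeta$, on which its total variation error is at least $1-(K+3)e^{-q/288}$.*

For small $\zeta$, RLS reaches constant accuracy on these instances with $O(B^2\log^2B)$ particles.

## 5 Examples

### 5.1 Event Rewards

Keller et al. steer toward an event $\{C>0\}$ using $R=\operatorname{sign}C$. Let the data be a nondegenerate stationary Gaussian sequence on a cycle, generated by exact reverse transitions. Let $C(\boldsymbol x)=\max_{i\in I}x_i-u$ with $|I|=k$, so that the event is a spike at any of $k$ positions. Take $r_j=C(\hat{\boldsymbol x})$, where $\hat{\boldsymbol x}$ is the Tweedie estimate.

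Given $z_j$, the clean coordinates are Gaussian with means $\hat x_i$ and a common variance $s_j^2$. With $\Phi$ the standard normal distribution function,

$$\Phi(r_j/s_j)\le p(C>0\mid z_j)\le k\,\Phi(r_j/s_j).$$

Since $h_j=e^{-\beta}+(e^\beta-e^{-\beta})\,p(C>0\mid z_j)$, Assumption 4.1 holds with $\kappa=k$. This is true for every $\beta$, threshold and dimension.

The Tweedie potential $\bar h_j=e^{\beta\operatorname{sign}r_j}$ is far less accurate. As $r_j\uparrow0$ it equals $e^{-\beta}$, while $\liminf h_j\ge e^\beta/2$. For $r_j>0$ it is at least $h_j$. Hence $h_j/\bar h_j$ varies by a factor of at least $e^B/2$.

### 5.2 Small Denoising Steps

Assumption 4.2 holds with $\Lambda=e$ and a given $\zeta\in(0,1)$ if every $\log h_j$ is $a$-Lipschitz in the standardized Gaussian residual of step $j$, where $a^{-2}\ge2\log(eH/\zeta)$. Indeed, Gaussian concentration and Jensen's inequality give

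$$\mathbb E_p[(M_j/M_{j-1})^s\mid z_{j-1}]\le e^{s^2a^2/2}.$$

Taking $s=a^{-2}$ yields $\tilde p(M_j>eM_{j-1})\le e^{1-s+s^2a^2/2}\le\zeta/H$.

The assumption does not require a smooth reward. Suppose the chain observes a strong solution of a Brownian-driven SDE on $[0,1]$, started at a fixed point. For bounded $R$, the value martingale is continuous and bounded away from zero. Assumption 4.2 then holds with $\Lambda=2$ and any $\zeta>0$ on all sufficiently fine grids.

## 6 Conclusion

Under the ranking and step assumptions, one-pass steering costs $\kappa B^2$ particles per independent sample in the worst case, up to constants and a factor $\log^2H$. A ladder removes the need for calibration, cloning removes the exponential cost, and restricting competition to relatives removes the linear dependence on the horizon. We do not know whether the logarithms are necessary, or whether several passes can beat $B^2$. How well the ranking assumption holds for large image models is an empirical question that we have not addressed.

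## A Technical Proofs

We analyze RLS with the budget removed, and add the probability of exceeding the budget at the end. Particles carry their whole paths. For a function $f$ of the path, write $\mathcal Q_j(f)=\sum_{i\in\mathcal Q_j}w_if(i)$, and define $\mathcal P_j(f)$ in the same way.

### A.1 Population Size and Variance

**Lemma A.1.** *Let $\rho'$ be the result of pivotal rounding of $\rho$, where $\sum_i\rho_i\le\omega$. For all real numbers $f_i$ and $a$,*

$$\operatorname{Var}\Big(\sum_i\rho_i'f_i\Big)\le2\sum_i\rho_i\min(c_i,\omega)(f_i-a)^2.$$

*Moreover, $\mathbb E\prod_i(1+\rho_i'/c_i)\le\prod_i(1+\rho_i/c_i)$.*

*Proof.* The exchanges form a martingale. An exchange between $i$ and $k$ changes the weighted sum by $\xi(f_i-f_k)$, whose square is at most $2\xi^2[(f_i-a)^2+(f_k-a)^2]$. The expected sum of $\xi^2$ over the exchanges involving $i$ equals $\operatorname{Var}\rho_i'$. This is at most $\rho_i\min(c_i,\omega)$, because $\rho_i'$ has mean $\rho_i$ and lies in $[0,\min(c_i,\omega)]$. This proves the first claim.

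For the second claim, an exchange lowers the expected product of the two affected factors by $\mathbb E\xi^2/(c_ic_k)$. □

**Lemma A.2.**

*(a) For bounded $f$, $\mathbb E\mathcal Q_j(f)=\mathbb E\mathcal P_j(f)=\mathbb E_pf(z_{0:j})$.*

*(b) The weight of a family at step $j$ equals the weight of its ancestor in $\mathcal P_{j^-}$.*

*(c) The budget is exceeded with probability at most $He^{-n}$.*

*Proof.* (a) Moves follow $p$. Splitting and merging preserve the expected total weight on each path. Induct on $j$.

(b) If $j^-<k<j$, the binary expansion of $k$ shows that $k^-\ge j^-$. Every family at such a step $k$ therefore descends from a single particle of $\mathcal P_{j^-}$. So, at these steps, no weight passes between descendants of different particles of $\mathcal P_{j^-}$.

(c) By (2),

$$\sum_i\frac{w_i}{c_i}\le n\int_0^1\frac{du}{u+e^{-B}}\le n(1+B).$$

Let $F_j$ count the particles of $\mathcal P_j$ whose weight equals their cap. By Lemma A.1, conditionally on the history through $\mathcal Q_j$,

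$$\mathbb E\,2^{F_j}\le\prod_i2^{\lfloor w_i/c_i\rfloor}(1+\rho_i/c_i)\le e^{n(1+B)}.$$

Hence $\mathbb P(F_j>3n(1+B))\le(e/8)^{n(1+B)}\le e^{-n}$. Each family has at most one other particle, so $|\mathcal P_j|\le F_j+|\mathcal P_{j^-}|$. Iterating $j\mapsto j^-$ reaches $0$ in at most $L$ steps. Outside an event of probability $He^{-n}$, we therefore have $|\mathcal P_j|\le n+3n(1+B)L\le K$ for all $j$. □

For the main estimate, let $\mathcal G_0\supseteq\dots\supseteq\mathcal G_H$ be path events. Assume that $\mathcal G_0$ is certain, that $\mathcal G_j$ depends only on $z_{0:j}$, and that $M_j\le\Lambda M_{j-1}$ on $\mathcal G_j$. Put

$$Y_j=M_j\mathbf 1_{\mathcal G_j},\qquad\eta=1-\tilde p(\mathcal G_H).$$

Fix $\delta\ge1/n$. Let $J$ be the first $j<H$ at which some particle of $\mathcal Q_j$ has $c_iY_j(i)>\delta$, and let $J=H$ if there is none.

**Proposition A.3.** *We can write $\mathcal Q_J(Y_J)=1+X-\Xi$, where $\Xi\ge0$, $\mathbb E\Xi\le\eta$, $\mathbb EX=0$ and*

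$$\mathbb EX^2\le V:=16\,\delta(1+D)(\Lambda+L).$$

*The output law $\mu$ of RLS without a budget satisfies*

$$\mathrm{TV}(\mu,\tilde p)\le\mathbb E\big(1-\mathcal Q_H(M_H)\big)_+\le\mathbb P(J<H)+\eta+\tfrac12\sqrt V.\tag{3}$$

*Proof. Step 1: changes in value.* For $s<j$, define

$$e(s,j)=\mathbb E_p\big(\sqrt{Y_j}-\sqrt{Y_s}\big)^2,\qquad D_j=\mathbb E_p[M_j\log M_j].$$

The inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ and the martingale property give

$$\mathbb E_p\big(\sqrt{M_j}-\sqrt{M_s}\big)^2\le D_j-D_s.$$

On $\mathcal G_s\setminus\mathcal G_j$, the integrand of $e(s,j)$ equals $M_s$, which is at most $2(\sqrt{M_j}-\sqrt{M_s})^2+2M_j$. Hence

$$e(s,j)\le2(D_j-D_s)+2\tilde p(\mathcal G_s\setminus\mathcal G_j).$$

For any collection of disjoint intervals $(s,j]$, it follows that

$$\sum e(s,j)\le2(1+D).\tag{4}$$

We will also use

$$(a-b)^2\le4\max(a,b)(\sqrt a-\sqrt b)^2.\tag{5}$$

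*Step 2: decomposition.* Let $\bar S_j$ be the conditional mean of $\mathcal Q_j(Y_j)$ given the history through $\mathcal P_{j-1}$. Set

$$X=\sum_{j\le J}\big(\mathcal Q_j(Y_j)-\bar S_j\big)+\sum_{j<J}\big(\mathcal P_j(Y_j)-\mathcal Q_j(Y_j)\big),\qquad\Xi=\sum_{j\le J}\big(\mathcal P_{j-1}(Y_{j-1})-\bar S_j\big),$$

where the sums start at $j=1$. They telescope to the stated identity.

Since $Y$ is a $p$-supermartingale, every term of $\Xi$ is nonnegative. Extending the sum to $H$ and using Lemma A.2(a) gives $\mathbb E\Xi\le1-\mathbb E_pY_H=\eta$.

The event $\{j\le J\}$ is known before move $j$, and $\{j<J\}$ is known before merge $j$. Thus $X$ is a sum of bounded martingale differences. It has mean zero, and $\mathbb EX^2$ is the expected sum of their conditional variances.

By the definition of $J$ and because $\delta\ge1/n$,

$$w\,Y_s\le\delta\quad\text{for every particle of }\mathcal P_s\text{ with }0\le s<J.\tag{6}$$

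*Step 3: moves.* We have $Y_j\le\Lambda Y_{j-1}$. On $\{j\le J\}$, independence, (5) and (6) bound the conditional variance of move $j$ by

$$\sum_iw_i^2\,\mathbb E\big[(Y_j-Y_{j-1})^2\mid z^{(i)}_{0:j-1}\big]\le4\Lambda\delta\sum_iw_i\,\mathbb E\big[(\sqrt{Y_j}-\sqrt{Y_{j-1}})^2\mid z^{(i)}_{0:j-1}\big].$$

The right side is nonnegative, and by Lemma A.2(a) its expectation is $4\Lambda\delta\,e(j-1,j)$. By (4), the moves contribute at most $8\Lambda\delta(1+D)$.

*Step 4: merges.* Work on $\{j<J\}$. Consider a family whose ancestor has weight $\omega$ and value $a=Y_{j^-}$. We have $\omega a\le\delta$ by (6), and $c_iY_j(i)\le\delta$ for every member. Therefore

$$\min(c_i,\omega)\max(Y_j(i),a)\le\delta.$$

By Lemma A.2(b), the family's remainders sum to at most $\omega$. Lemma A.1, (5) and $\rho_i\le w_i$ then bound its conditional variance by

$$8\delta\sum_iw_i\Big(\sqrt{Y_j(i)}-\sqrt{Y_{j^-}(i)}\Big)^2.$$

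Families are rounded independently. Summing over them and using Lemma A.2(a), merge $j$ contributes at most $8\delta\,e(j^-,j)$.

The intervals $(j^-,j]$ have at most $L$ different lengths, and those of equal length are disjoint. By (4), the merges contribute at most $16\delta L(1+D)$. Together with Step 3, this gives $\mathbb EX^2\le V$.

*Conclusion.* Let $S=\mathcal Q_H(M_H)$, which has mean one. For every event $E$,

$$\mu(E)\ge\mathbb E\,\frac{\mathcal Q_H(M_H\mathbf 1_E)}{\max(S,1)}\ge\tilde p(E)-\mathbb E(S-1)_+=\tilde p(E)-\mathbb E(1-S)_+.$$

On $\{J=H\}$ we have $S\ge1+X-\Xi$, so $(1-S)_+\le X_-+\Xi$. Finally, $\mathbb EX_-=\frac12\mathbb E|X|\le\frac12\sqrt V$. This proves (3). □

### A.2 Proof of Theorem 4.3

Let $\mathcal G_j=\{M_k\le\Lambda M_{k-1}\text{ for all }k\le j\}$, so that $\eta\le\zeta$. Take $\delta=5\kappa/n$, so that $V\le\varepsilon^2/4$.

In the sorted population, Assumption 4.1 gives $M_j(i)\le\kappa(M_j(k)+1)$ for all $k\le i$. Multiply by $w_k$ and sum over $k\le i$. Since also $e^{-B}M_j\le1$, we obtain

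$$c_iM_j(i)\le\kappa\big(\mathcal Q_j(M_j)+2\big)/n.\tag{7}$$

Thus $J<H$ forces $\mathcal Q_J(M_J)>3$. In that case, either $\mathcal Q_J(Y_J)>2$ or $\mathcal Q_J(M_J-Y_J)>1$.

The first event implies $X>1$, so it has probability at most $V$. For the second, the weighted sum of $M$ is a bounded martingale through both moves and merges. Optional stopping gives $\mathbb E\mathcal Q_J(M_J)=1$, and hence $\mathbb E\mathcal Q_J(M_J-Y_J)=\mathbb E\Xi\le\zeta$. By Markov's inequality, $\mathbb P(J<H)\le V+\zeta$. Now (3) yields

$$\mathbb E\big(1-\mathcal Q_H(M_H)\big)_+\le V+\tfrac12\sqrt V+2\zeta\le\varepsilon/2+2\zeta.\tag{8}$$

Since $n\ge L+2/\varepsilon$ and $H\le e^L$, the budget adds an error of at most $He^{-n}\le\varepsilon/2$. □

For Remark 4.6, the new caps satisfy $c_iM_j(i)\le\kappa\mathcal Q_j(M_j)/n$, so (7) still holds. They also satisfy $\sum_iw_i/c_i=n$, so Lemma A.2(c) holds with $1$ in place of $1+B$. No other property of the caps was used.

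### A.3 Proof of Theorem 4.4

Write $\varphi_j$ for $\varphi_j(r_j(z_j))$, and put $\theta=8H(1+\chi)/\varepsilon$. The hypothesis says that $\mathbb E_{\tilde p}[M_j/\varphi_j]\le1+\chi$. Hence $\tilde p(M_j>\theta\varphi_j)\le\varepsilon/(8H)$.

Add to the event $\mathcal G_j$ of Section A.2 the conditions $M_k\le\theta\varphi_k$ for $1\le k\le\min(j,H-1)$. Then $\eta\le\zeta+\varepsilon/8$.

Because $\varphi_j$ is nondecreasing, $W_iY_j(i)\le\theta\mathcal Q_j(\varphi_j)$. Each $\mathcal Q_j(\varphi_j)$ has mean one. With probability at least $1-\varepsilon/8$, all of them are therefore at most $8H/\varepsilon$. On that event,

$$c_iY_j(i)\le\frac{8H\theta/\varepsilon+1}{n}\le\delta:=\frac{65H^2(1+\chi)}{\varepsilon^2n}.$$

With this $\delta$, we have $\mathbb P(J<H)\le\varepsilon/8$ and $V\le\varepsilon^2/4$. So (3) is at most $\varepsilon/2+\zeta$. The budget adds at most $\varepsilon/2$, as before. □

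### A.4 Proof of Theorem 4.5

Under $p$, the variable $U$ is uniform on $[0,1]$. The best-of-$N$ law $p^{(N)}$ has density $g(U)$ with respect to $p$, where $g(u)=N(1-u)^{N-1}$.

Let $\hat W(u)=\mathcal Q_H(\mathbf 1\{U\le u\})$. The population does not depend on the terminal weight. For $u\ge\varepsilon/N=e^{-B}$, the weight $\mathbf 1\{U\le u\}$ has $Z=u$, is bounded by $e^BZ$, and has $D\le B$. Hence (8) gives

$$\mathbb E(u-\hat W(u))_+\le(\varepsilon/2+2\zeta)\,u.$$

Define $\hat U(v)=U(z_H^{(i)})$ for $v\in(W_{i-1},W_i]$. This function is nondecreasing, and $\hat U(v)>u$ exactly when $v>\hat W(u)$. Particle $i$ is returned with probability $\int_{W_{i-1}}^{W_i}g$. By Lemma A.2(a), $p^{(N)}(E)=\mathbb E\mathcal Q_H(g(U)\mathbf 1_E)$ for every event $E$. Therefore

$$\begin{aligned}\mu(E)-p^{(N)}(E)&\le\mathbb E\int_0^1\big(g(v)-g(\hat U(v))\big)_+\,dv\\&=\mathbb E\int_0^1\!\!\int_0^1|g'(u)|\,\mathbf 1\{v\le u<\hat U(v)\}\,du\,dv\\&=\int_0^1|g'(u)|\,\mathbb E(u-\hat W(u))_+\,du.\end{aligned}$$

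Since $\int_0^1u|g'(u)|\,du=1$, the range $u\ge\varepsilon/N$ contributes at most $\varepsilon/2+2\zeta$. Since $|g'|\le N^2$, the remaining range contributes at most $\varepsilon^2/2$. The budget adds at most $\varepsilon/2$. □

### A.5 From Finite Chains to Gaussian Instances

Both lower bounds use a finite family of finite-state instances with common state spaces and $1\le\psi\le e^B$. Each instance will satisfy two conditions:

- $h_j(z)\le\kappa h_j(z')$ whenever $r_j(z)\le r_j(z')$;
- $h_j\le(\Lambda-1)h_{j-1}$ along every transition of positive probability.

We turn such a family into Gaussian instances. For each step, list as $\nu_0,\nu_1,\dots$ all transition laws into that step that occur anywhere in the family. Fix a spacing $\Delta$. Decode a point $x$ with $|x-i\Delta|<\Delta/2$ by applying the quantile function of $\nu_i$ to $\Phi(x-i\Delta)$. Decode all other points to a fixed state. The decoding is the same for every instance.

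If $x$ decodes to a state whose next transition law is $\nu_i$, give $x$ the transition $\mathcal N(i\Delta,1)$. Define $r_j$ and $\psi$ through the decoding. One query to the finite instance then answers one query to the Gaussian instance.

The decoded process is a Markov chain whose transitions are within $2\Phi(-\Delta/2)$ of the original ones in total variation. As $\Delta\to\infty$, its values and its target law converge to the original ones, uniformly over the finite family. All values, including $Z$, are at least one. For large $\Delta$, the Gaussian instances therefore satisfy Assumption 4.1 with $\kappa$, because the term $Z$ absorbs the error. They satisfy Assumption 4.2 with $\Lambda$ and any prescribed $\zeta>0$, because transitions that are impossible in the finite chain have vanishing probability.

### A.6 Proof of Theorem 4.7

The instance has about $m\kappa B$ lanes. Each lane hides a small bias that takes about $B^2$ queries to detect, and these queries must be made within about $B$ steps. The rankings do not reveal which $m$ lanes will matter.

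*Step 1: the instances.* Let $q=\lfloor B/4\rfloor\ge B/6$. Let $A=2^s$ be the largest power of two with $6A\le\kappa$, so that $A>\kappa/12$. The chain has four phases.

1. It draws a level $\ell\in\{1,\dots,q\}$ in $q-1$ steps. At step $j$, an undecided state sets $\ell=j$ with probability $1/2$. A state still undecided at the end has $\ell=q$.
2. It draws a tag $a\in\{0,1\}^s$, one fair bit per step. In one further step it draws $i\in\{1,\dots,m\}$ and a branch $b\in\{\pm1\}$ uniformly. Call $\lambda=(\ell,a,i)$ the *lane*.
3. For $q$ steps, a live state draws a uniform ticket $t\in\{1,\dots,Q\}$ and becomes $(\lambda,b,t)$, forgetting earlier tickets. It is live exactly when $t$ lies in a hidden set $\mathcal T_{j,\lambda,b}$ of size $Q(\frac12+\frac{b\sigma_\lambda}{4q})$. Here $\sigma_\lambda\in\{\pm1\}$ is hidden, and $Q$ is a large multiple of $4q$. States of the first two phases are live. A state that is not live moves to an absorbing state $\dagger$.
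4. A live state moves to $(\lambda,b)$ and stays there, live, until step $H$.

This requires $2q+s+1\le B\le H$ steps. Set $r_j=0$ on states that are not live, $r_j=j+1$ on the undecided state, and $r_j=\ell$ otherwise. For a hidden pair $(\ell^*,a^*)$, set $\psi(\dagger)=1$ and

$$\psi(\lambda,b)=1+4^q\,\mathbf 1\{\ell\ge\ell^*\}\big(1+A\,\mathbf 1\{a=a^*\}\big).$$

The range is at most $q\log4+\log\kappa\le B$.

*Step 2: the assumptions.* We use the elementary bounds

$$e\le\Big(\frac{2q+1}{2q-1}\Big)^q\le3.\tag{9}$$

A state has value $1$ if it is not live or has level below $\ell^*$. Consider a live state certain to have $\ell\ge\ell^*$, with $u$ tickets still to draw. It satisfies

$$\Big(1-\frac1{2q}\Big)^u\le\frac{h_j-1}{4^q2^{-u}}\le(1+A)\Big(1+\frac1{2q}\Big)^u.$$

Such states outrank those of value $1$, and by (9) their values differ by a factor of at most $3(1+A)\le\kappa$. The only remaining case is an undecided state that may end below $\ell^*$. It has the top rank, and all other states of that step have value $1$. This proves the ranking condition.

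A fair binary choice raises the value by a factor of at most $2$. Drawing $(i,b)$ raises it by at most $3$, by (9). Drawing a ticket raises it by at most $4$, because the live successors share one value and have total probability at least $1/4$. So Section A.5 applies with $\Lambda=5$.

*Step 3: faithful outputs reveal the signs.* Call the $m$ lanes $(\ell^*,a^*,i)$ *special*. Averaged over $b$, the probability of surviving phase 3 is the same in every lane and is at least $2^{-q}$. Also, $p(\ell\ge\ell^*)\ge2^{1-q}$, and the tag factor in $\psi$ has mean $2$. Hence $Z-1\ge4$.

Since $p(\ell=\ell^*\mid\ell\ge\ell^*)\ge1/2$, the special lanes contribute at least a quarter of $Z-1$. Each of them therefore has target probability at least $1/(5m)$. Within a lane, (9) shows that the target mean of $b\sigma_\lambda$ is at least $(e-1)/(e+1)$.

Given $m$ terminal states, let $\hat b_\lambda$ be the branch of the first one in lane $\lambda$, or $0$ if there is none. Put

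$$F=\sum_{\lambda\text{ special}}\sigma_\lambda\hat b_\lambda.$$

For independent target samples,

$$\mathbb EF\ge m\,(1-e^{-1/5})\,\frac{e-1}{e+1}>0.083\,m.$$

For large $\Delta$, the decoded Gaussian target gives $\mathbb EF\ge0.08\,m$. Changing one sample changes $F$ by at most $4$. Hence, on every instance, the decoded output of a $\frac1{100}$-faithful sampler satisfies

$$\mathbb EF\ge0.04\,m.\tag{10}$$

*Step 4: the signs are costly to learn.* Choose $(\ell^*,a^*)$ and the signs independently and uniformly. Given the signs, choose the hidden sets independently and uniformly with their prescribed sizes. Let $\Theta$ be the sampler's randomness together with all answers it receives before $\psi$ is shown. The pair $(\Theta,\sigma)$ is independent of $(\ell^*,a^*)$, and the output is a function of $\Theta$ and $(\ell^*,a^*)$. Therefore

$$\mathbb EF\le\frac1{qA}\sum_\lambda\mathrm{TV}\big(\mathrm{Law}(\Theta\mid\sigma_\lambda=1),\ \mathrm{Law}(\Theta\mid\sigma_\lambda=-1)\big).\tag{11}$$

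Only queries in phase 3 are informative, and each reveals one membership bit. We may assume that no query is repeated. Given the signs, the answers for each hidden set are then draws without replacement. Replacing them by independent coins with the same means changes the conditional law of $\Theta$ by at most $qK^2/(Q-K)$ in total variation. This vanishes as $Q\to\infty$, uniformly over samplers. It therefore suffices to bound (11) for independent coins.

Let $n_\lambda$ count the phase 3 queries in lane $\lambda$, so that $\sum_\lambda n_\lambda\le qK$. By (9), flipping $\sigma_\lambda$ changes each such coin by a KL divergence of

$$\frac1{2q}\log\frac{2q+1}{2q-1}\le\frac1{q^2}.$$

Condition on the other signs, apply the KL chain rule and Pinsker's inequality, and average. The total variation distance for lane $\lambda$ is at most

$$\frac1q\sqrt{\tfrac12\mathbb E[n_\lambda\mid\sigma_\lambda=1]}\le\frac1q\sqrt{\mathbb En_\lambda}.$$

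*Conclusion.* There are $qAm$ lanes. By (10), (11) and the Cauchy–Schwarz inequality, letting $Q\to\infty$ gives

$$0.04\,m\le\frac{\sqrt{qAm\cdot qK}}{q^2A}.$$

Thus $K\ge0.0016\,mAq^2\ge10^{-6}\,m\kappa B^2$. □

### A.7 Proof of Theorem 4.8

*Step 1: the instances.* The finite chain appends fair bits $b_1,b_1',\dots,b_q,b_q'\in\{0,1\}$, one per step. For a hidden $\sigma\in\{0,1\}^q$, round $l$ is *passed* if $b_l'=1$ or $b_l=\sigma_l=1$. Let

$$\psi=1+4^q\,\mathbf 1\{\text{all rounds are passed}\}.$$

The range is $\log(1+4^q)\le2q\le B$. Set $r_j=0$ if a completed round has been failed. Otherwise set $r_{2l-1}=1+b_l$ and $r_{2l}=1$.

Each $h_j$ is a nondecreasing function of $r_j$, and each step at most doubles the value. So Section A.5 applies with $\kappa=1$ and $\Lambda=3$. The transitions do not depend on $\sigma$.

Draw $\sigma$ uniformly. Let $E_\sigma$ be the event that the decoded terminal state has $b_l=\sigma_l$ for at least $13q/24$ indices $l$.

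*Step 2: the target.* All rounds are passed with $p$-probability at least $2^{-q}$, and hence with target probability at least $1-2^{-q}$. Given this event and $\sigma$, the rounds are independent. A match $b_l=\sigma_l$ then has probability $2/3$ if $\sigma_l=1$, and $1/2$ if $\sigma_l=0$. Averaging these conditional laws over $\sigma$, the number of matches is $\mathrm{Bin}(q,7/12)$. Hoeffding's inequality gives, as $\Delta\to\infty$,

$$\mathbb E_\sigma\,\tilde p(E_\sigma)\ge1-2^{-q}-e^{-q/288}-o(1).$$

*Step 3: the sampler.* The functions $r_1,\dots,r_{2l-1}$ depend only on $\sigma_1,\dots,\sigma_{l-1}$. When a trajectory commits to $b_l$ at step $2l-1$, the bit $\sigma_l$ is therefore still fair given the past. So each trajectory makes $\mathrm{Bin}(q,1/2)$ matches.

Except with probability $2HK\Gamma\,\Phi(-\Delta/2)=o(1)$, every candidate lies within $\Delta/2$ of its mean. In that case, each terminal state records the bits to which its trajectory committed. Hoeffding's inequality and a union bound show that the output lies in $E_\sigma$ with probability at most $Ke^{-q/288}+o(1)$.

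*Conclusion.* For large $\Delta$, the difference between the two probabilities, averaged over $\sigma$, is at least $1-(K+3)e^{-q/288}$. Some $\sigma$ attains this bound. □
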